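# Learning Dense Delayed Hawkes Networks without Monotone Links

Claude

*Autonomous unpublished manuscript*

## Abstract

The Isotonic-Hawkes model learns an unknown link function by assuming that it is monotone. We show that, in a class of recurrent networks, the temporal dependence of the data can replace this assumption. The networks have $d$ nodes and a known positive transmission delay. Their links are smooth, bounded and bounded away from zero. Their interaction kernel is smooth and decaying, with bounded operator norm and small entries. Links and kernels are unknown, and we assume neither stationarity nor weak coupling.

Suppose that the links are quantitatively non-constant and the entries are small enough for the desired accuracy. Then a spectral method recovers the incoming weights of most nodes, up to sign, from one trajectory of length $O(d\log^5 d)$. This length is optimal up to logarithms. The result extends to nondegenerate links of any fixed number of indices. With one index, a known kernel shape, smoother links and a polynomially longer trajectory, we also learn the links of responsive nodes, up to an error set by the largest weight. Finally, some networks that we learn from a nearly linear trajectory are superpolynomially hard for statistical query algorithms given independent snapshots.

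## 1. Introduction

In a nonlinear Hawkes process, the event rate of a node is a function $g$ of a weighted sum of past events. Wang, Xie, Du & Song (2016) asked whether $g$ and the weights can both be learned efficiently. They took $g$ to be monotone, which allowed them to adapt the Isotron algorithm, and they treated the dependence between observations as a difficulty.

Monotonicity rules out familiar behavior, such as a neuron tuned to a preferred input level or a user who withdraws when overexposed. For independent samples, dropping it is costly. Even with Gaussian covariates, the known classes of efficient algorithms need about $d^{k/2}$ samples, where $k$ depends on the link and can be arbitrarily large (Damian et al., 2024; 2025).

Event data have a feature that independent samples lack: the input moves only a little in a short time. Over a short window every smooth link is nearly linear. Its slope is unknown and changes sign along the trajectory, but pairs of events measure the squared slope, which cannot cancel. Two obstacles remain in a recurrent network. The input rates are unknown and correlated with the slope. Collective fluctuations can also exceed the signal by a factor that grows with $d$. We construct a matrix statistic that overcomes both.

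For the networks of Definition 1, which have a known delay, smooth positive bounded links and weights of size at most $\eta$, we prove the following.

- **One index.** One eigenvector per node estimates its weights. The squared angular error, weighted by the mean squared slope and averaged over nodes, is $O(\sqrt\delta)$ after time $\tilde O(d\delta^{-7})$, for window lengths $\delta$ between $\eta$ and the delay (Theorem 5). For nondegenerate links and small $\eta$, the weighting can be removed (Corollary 7).
- **Several indices.** At fixed accuracy and for small enough $\eta$, time $O(d\log^5d)$ also suffices for links of a fixed number of indices (Theorem 8).
- **Links.** Suppose that there is one index, the kernel shape is known, the links have three bounded derivatives and $\eta=O(d^{-1/2})$. Then polynomial observation time gives squared intensity error $O(1/d)$ at nodes whose mean squared slope is bounded below (Theorem 9).
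- **Lower bounds.** Time $\Omega(d)$ is necessary. Some of these networks are superpolynomially hard for statistical queries on independent snapshots (Theorems 10 and 11).

These are guarantees for large networks, and their accuracy for a fixed network is limited by $\eta$. Because we need a delay and small weights, our model does not contain that of Wang et al.

**Related work.** Isotron and its refinements require monotone links (Kalai & Sastry, 2009; Kakade et al., 2011). Estimation theory for Hawkes networks usually fixes the link, at least up to a parameter (Hansen et al., 2015; Sulem et al., 2021). Linkerhägner et al. (2026) find the optimal observation time for sparse, weakly coupled networks. The closest work on point processes is by Mossel & Sridhar (2026). They recover the graph of a non-stationary linear Hawkes process of bounded degree from first and second differences of counts of short event patterns. We also use short patterns, but our networks have large degrees and unknown nonlinearities.

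The idea that dynamics can remove a computational barrier is due to earlier work. Examples include learning from the random walk on the hypercube (Bshouty et al., 2005; Cornacchia et al., 2026) and learning sparse Markov random fields from Glauber dynamics (Gaitonde et al., 2024). Cornacchia et al. use second moments of temporal differences to find the few relevant coordinates of a junta. Here all coordinates may be relevant, the input dynamics are unknown, and the output feeds back into them.

Several of our ingredients are classical: covariances triggered on spike patterns (de Ruyter van Steveninck & Bialek, 1988), gradient outer products (Samarov, 1993), and spectral phase retrieval (Netrapalli et al., 2013). Hawkes models with delay are studied by Potiron & Volkov (2025). We know of no earlier polynomial-time guarantee for dense recurrent Hawkes networks with unknown non-monotone links.

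## 2. Preliminaries

**Conventions.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the semidefinite order. The model has a regularity parameter $A\ge2$. The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ stand for factors bounded by an absolute power of $A$, unless stated otherwise. The horizon $T$ is an even integer, $d\ge2$, and $\ell=\log(dT)$.

**Poisson integrals.** Let $N$ be a Poisson process with finite diffuse intensity measure $\mu$. For bounded $f$, put $I(f)=\int f\,d(N-\mu)$ and $J(f)=I(f)^2-\int f^2dN$. We use the following standard facts (Last & Penrose, 2017). Since $J(f)$ is the double Wiener–Itô integral of $f\otimes f$,
$$\mathbb EJ(f)=0,\qquad \mathbb EJ(f)^2=2\Big(\int f^2d\mu\Big)^2,\qquad \mathbb E[I(h)^2J(f)]=2\Big(\int fh\,d\mu\Big)^2. \tag{1}$$
The cumulant of $I(f)$ of order $k\ge2$ is $\int f^kd\mu$, so
$$\|I(f)\|_{L^8}\lesssim\|f\|_{L^2(\mu)}+\sup|f|. \tag{2}$$
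The Mecke formula gives
$$\mathbb E\Big[F(N)\int f\,dN\Big]=\int f(x)\,\mathbb EF(N\cup\{x\})\,\mu(dx),\qquad \mathbb E\sum_{x\ne x'\in N}f(x)f(x')=\Big(\int f\,d\mu\Big)^2. \tag{3}$$

**Matrix martingales.** Let $X_1,\dots,X_m$ be bounded symmetric $d\times d$ matrices adapted to a filtration $(\mathcal G_i)$. The trace supermartingale of Tropp (2011), together with $\log B\preceq B-I$, shows that with probability at least $1-de^{-x}$,
$$\sum_iX_i\preceq\sum_i\big(\mathbb E[e^{X_i}\mid\mathcal G_{i-1}]-I\big)+xI. \tag{4}$$

## 3. Delayed Hawkes Networks

### 3.1. Model Formulation

**Definition 1.** A *delayed Hawkes network* with $p\le A$ indices and delay $\tau\in(0,1]$ is a point process $N=(N_1,\dots,N_d)$ on $(0,\infty)$ with intensities
$$\lambda_u(t)=g_u\big(z_u(t-\tau)\big),\qquad z_u(t)=\int_{(0,t)}H_u(t-s)\,dN(s)\in\mathbb R^p .$$
We set $z_u(t)=0$ for $t\le0$. Stack the $p\times d$ blocks $H_u$ into a matrix $H$, and put $W=H(0)$ and $W_u=H_u(0)$. We assume:

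1. $1/A\le g_u\le A$, $\|\nabla g_u\|\le A$ and $\|\nabla^2g_u\|\le A$.
2. $H$ is continuously differentiable, and $\|H(t)\|,\|H'(t)\|\le A(1+t)^{-2}$.
3. Each $W_u$ has orthonormal rows, and every entry of every $H(t)$ is at most $\eta$ in absolute value.

The network is *nondegenerate* if $\int_{\|z\|\le A}\nabla g_u\nabla g_u^\top dz\succeq I/A$ for all $u$.

Orthonormality is a normalization, since a linear map can be absorbed into $g_u$. It implies $\eta\ge d^{-1/2}$. For $p=1$, any fixed non-constant link is nondegenerate once $A$ is large enough.

The basic example is $H(t)=e^{-t}W$, where $W$ has independent uniform entries $\pm d^{-1/2}$. Its operator norm is bounded with high probability. This is the strong-coupling scaling of Sompolinsky et al. (1988). The matrix of $L^1$ norms of the kernels has spectral radius $\sqrt d$, so the stability condition of Brémaud & Massoulié (1996) fails by a wide margin. For small $\eta$, assumptions 2 and 3 force weights of both signs.

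Let $(\mathcal F_t)$ be the history of $N$. The delay has the following consequence, which also constructs the process interval by interval.

> **(D)** Given $\mathcal F_s$, the events in $(s,s+\tau]$ form $d$ independent Poisson processes with $\mathcal F_s$-measurable intensities.

We observe the events in $[0,T+1]$ and know $A$ and $\tau$. Our target is the projection $\Pi_u=W_u^\top W_u$. For $p=1$ we write $W_u=w_u^\top$, and $\Pi_u$ determines $w_u$ up to sign. The sign cannot be identified, because the link can be reflected.

### 3.2. Pair-Triggered Objective

Choose $\delta\le\tau$ with $1/\delta$ an integer. Put $n=T/\delta$, $s_j=j\delta$ and $I_j=(s_j,s_j+\delta]$ for $0\le j<n$. Let $\phi$ equal $-1$ on $[1/4,3/4]$ and $+1$ on the rest of $[0,1]$, and put $\Phi(s)=\int_s^1\phi$. Then
$$\int_0^1\phi=\int_0^1\Phi=0,\qquad\int_0^1\Phi^2=\frac1{48}.$$
We summarize the inputs in $I_j$ by
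$$\Delta_j=\int_{I_j}\Phi\Big(\frac{t-s_j}\delta\Big)dN(t),\qquad V_j=\operatorname{diag}\int_{I_j}\Phi\Big(\frac{t-s_j}\delta\Big)^2dN(t).$$
We summarize the response of node $u$ by
$$Y_{uj}=\delta^{-2}\sum_{t\ne t'}\phi\Big(\frac{t-\tau-s_j}\delta\Big)\phi\Big(\frac{t'-\tau-s_j}\delta\Big),$$
where the sum runs over ordered pairs of events of $u$ in $I_j+\tau$. With $\rho=A^2+2$, define
$$G_{uj}=(\rho-Y_{uj})(\Delta_j\Delta_j^\top-V_j),\qquad Q_{uj}=G_{uj}+2Y_{uj}V_j .$$

To motivate this choice, suppose that $\Delta$ were centered Gaussian with covariance $V=\Sigma$, and that $Y$ had conditional mean $\alpha^2(w\cdot\Delta)^2$ for a slope $\alpha$. Then
$$\mathbb EQ=2\alpha^2\big[(w^\top\Sigma w)\Sigma-\Sigma ww^\top\Sigma\big].$$
This matrix is positive semidefinite and annihilates $w$ for every $\alpha$ and $\Sigma$. Averaging over an arbitrary trajectory preserves both properties. The term containing $\rho$ has mean zero when $\Delta$ is centered. Otherwise it penalizes the directions of collective drift.

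### 3.3. Overall Algorithm

**Algorithm 1** (one index). For each node $u$:

1. Form $\operatorname{avg}_jQ_{uj}$, where $\operatorname{avg}_j=\frac1n\sum_{j<n}$.
2. Return a unit eigenvector $\hat w_u$ for its smallest eigenvalue, and $\hat\Pi_u=\hat w_u\hat w_u^\top$.

After the events are read, this takes $O(nd^3+d^4)$ arithmetic operations in total.

## 4. Theoretical Guarantees

Define
$$\beta_u(t)=W_u^\top\nabla g_u(z_u(t)),\qquad\Gamma_u=\frac1T\int_0^T\nabla g_u(z_u(t))\nabla g_u(z_u(t))^\top dt .$$
We measure the error of a rank-$p$ projection $\hat\Pi_u$ by
$$L_u=\frac1T\int_0^T\|(I-\hat\Pi_u)\beta_u(t)\|^2dt\ \ge\ \tfrac12\lambda_{\min}(\Gamma_u)\,\|\hat\Pi_u-\Pi_u\|_F^2. \tag{5}$$
For $p=1$, the matrix $\Gamma_u$ is the mean squared slope $\gamma_u$, and $L_u=\gamma_u(1-(\hat w_u\cdot w_u)^2)$.

**Notation.** Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{s_j}]$, $m_j=\mathbb E_j\Delta_j$, $\Sigma_j=\mathbb E_jV_j$ and $\beta_{uj}=\beta_u(s_j)$. By (D), the conditional covariance of $\Delta_j$ is $\Sigma_j$, and
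$$\frac{\delta}{48A}I\preceq\Sigma_j\preceq A\delta I. \tag{6}$$
The drift of an index over a window is measured by
$$\theta_{uj}=\min\Big\{1,\ \frac1\delta\int_0^\delta\|\mathbb E_jz_u(s_j+r)-z_u(s_j)\|\,dr\Big\},\qquad e_{uj}=\delta^{3/2}+\delta^{-1/2}\theta_{uj}^2 .$$
Finally, put $\tilde L_u=\operatorname{avg}_j\|(I-\hat\Pi_u)\beta_{uj}\|^2$.

The first lemma holds whatever the long-run behavior of the network.

**Lemma 2.** *For $|t-s|\le1$, we have $\mathbb E\|z(t)\|^2\lesssim d$ and*
$$\mathbb E\|z(t)-z(s)\|^2+\mathbb E\|\lambda(t)-\lambda(s)\|^2\lesssim d|t-s|.$$
*Moreover, for every $j$ and all random projections $\hat\Pi_u$,*
$$\mathbb E\|m_j\|^2\lesssim d\delta^3,\qquad\sum_u\mathbb Ee_{uj}\lesssim d\delta^{3/2},\qquad\sum_u\mathbb E|L_u-\tilde L_u|\lesssim d\sqrt\delta .$$

*Proof.* Put $b(t)=\int_{(0,t)}H'(t-s)\,dN(s)$, and split $dN=\lambda\,ds+dM$. The first part has norm at most $A^2\sqrt d$. The martingale part has second moment at most $A\int_0^\infty\|H'\|_F^2\le A^3d$. Hence $\mathbb E\|b(t)\|^2\lesssim d$, and the same argument bounds $z(t)$.

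The bound on the increments of $z$ follows from
$$z(t)-z(s)=WN[s,t)+\int_s^tb(r)\,dr. \tag{7}$$
The bound for $\lambda$ follows because the links are $A$-Lipschitz.

Since $\int\Phi=0$, we have $m_j=\int_0^\delta\Phi(r/\delta)(\lambda(s_j+r)-\lambda(s_j))\,dr$. This gives the bound on $m_j$.

By (7), $\mathbb E_jz(s_j+r)-z(s_j)=\int_{s_j}^{s_j+r}\mathbb E_j[W\lambda+b]\,dt$, which has second moment $O(dr^2)$. Thus $\sum_u\mathbb E\theta_{uj}^2\lesssim d\delta^2$, which gives the bound on $e_{uj}$.

Lastly, the integrand in (5) changes by at most $2A^2\|z_u(t)-z_u(s_j)\|$ between $s_j$ and $t$. Sum over $u$ and apply Cauchy–Schwarz. ∎

Next we compute the conditional mean of the statistic in one window.

**Lemma 3.** *Let $\eta\le\delta\le\tau$. Fix $u$ and $j$, and drop them from the notation. For every unit vector $v$,*
$$(v\cdot m)^2-C\delta e\ \le\ v^\top(\mathbb E_jG)v+2(v^\top\Sigma\beta)^2\ \le\ C(v\cdot m)^2+C\delta e, \tag{8}$$
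$$v^\top\mathbb E_j[YV]\,v=(v^\top\Sigma v)(\beta^\top\Sigma\beta)+O(\delta e). \tag{9}$$

*Proof.* All expectations and $L^q$ norms in this proof are conditional on $\mathcal F_{s_j}$. Put
$$y=\frac1\delta\int_0^\delta\phi(r/\delta)\,g_u(z_u(s_j+r))\,dr,$$
so that $|y|\le A$. By (D) and (3), $\mathbb E[Y\mid\mathcal F_{s_j+\tau}]=y^2$. Both $\Delta$ and $V$ are $\mathcal F_{s_j+\tau}$-measurable, so we may replace $Y$ by $y^2$ throughout.

*Linearization.* Let $M(r)$ be the vector of compensated counts in $(s_j,s_j+r)$, and put $\zeta=\Delta-m$. By Fubini's theorem, $\zeta=\delta^{-1}\int_0^\delta\phi(r/\delta)M(r)\,dr$. Write $z_u(s_j+r)=\bar z(r)+\xi(r)$, where $\bar z(r)$ is the conditional mean and $\xi(r)=\int_0^rH_u(r-s)\,dM(s)$. We have $\|H_u(t)-W_u\|\le At$ and $\eta\le\delta$, so (2) gives
$$\|\xi(r)\|_{L^8}\lesssim\sqrt\delta,\qquad\|\xi(r)-W_uM(r)\|_{L^8}\lesssim\delta,\qquad\|\beta\cdot\zeta\|_{L^8}\lesssim\sqrt\delta .$$
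Put $z_0=z_u(s_j)$. Replacing $\bar z(r)$ by $z_0$ and applying Taylor's theorem,
$$\big|g_u(z_u(s_j+r))-g_u(z_0)-\beta\cdot M(r)\big|\le A\min\{1,\|\bar z(r)-z_0\|\}+A\|\xi(r)\|^2+A\|\xi(r)-W_uM(r)\| .$$
Integrating against $\phi$ removes $g_u(z_0)$ and gives $\|y-\beta\cdot\zeta\|_{L^4}\lesssim\delta+\theta$. Therefore
$$\|y^2-(\beta\cdot\zeta)^2\|_{L^2}\lesssim(\delta+\theta)(\sqrt\delta+\theta)\lesssim e. \tag{10}$$

*Proof of (9).* Adding one event to $I_j$ changes $y$ to some $y^+$ with $|y^+-y|\lesssim\eta\le\delta$. So (10) also holds for $y^+$, with the original $\zeta$. Thus $\mathbb E(y^+)^2=\beta^\top\Sigma\beta+O(e)$, uniformly in the added event. Apply (3) with $F=y^2$ and $\int f\,dN=v^\top Vv$, and use (6).

*Proof of (8).* Put $J=(v\cdot\zeta)^2-v^\top Vv$. Expanding $\Delta=m+\zeta$ and using $\mathbb EJ=0$,
$$v^\top(\mathbb E_jG)v=(\rho-\mathbb Ey^2)(v\cdot m)^2-2(v\cdot m)\,\mathbb E[y^2\,v\cdot\zeta]-\mathbb E[y^2J].$$
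The first coefficient lies in $[2,\rho]$. The middle term is at most $(v\cdot m)^2+(\mathbb E[y^2v\cdot\zeta])^2$ in absolute value, and
$$(\mathbb E[y^2v\cdot\zeta])^2\le\mathbb Ey^4\cdot v^\top\Sigma v\lesssim(\delta^2+\theta^4)\delta\le\delta e .$$
Finally, (1) gives $\|J\|_{L^2}\lesssim\delta$ and $\mathbb E[(\beta\cdot\zeta)^2J]=2(v^\top\Sigma\beta)^2$. By (10), $\mathbb E[y^2J]=2(v^\top\Sigma\beta)^2+O(\delta e)$. ∎

The sampling error can be large in the directions of drift. The next lemma shows that the term $(v\cdot m)^2$ in (8) absorbs it. The matrices $\Omega_j$ are needed only in Section 5.

**Lemma 4.** *Let $\delta\le\tau$ and $T\ge d\delta^{-7}\ell^5$, and fix $u$. Let $\Omega_j$ be diagonal and $\mathcal F_{s_j}$-measurable, with $\|\Omega_j\|\le R$. Let $X_j=\Omega_jQ_{uj}\Omega_j$ for all $j$, or $X_j=\Omega_jG_{uj}\Omega_j$ for all $j$. With probability at least $1-1/T$,*
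$$\pm\operatorname{avg}_j(X_j-\mathbb E_jX_j)\preceq\operatorname{avg}_j\Omega_jm_jm_j^\top\Omega_j+CR^2\delta^{5/2}I .$$

*Proof.* By scaling, take $R=1$. Both $G$ and $Q$ have the form $(\rho-Y)\Delta\Delta^\top+(cY-\rho)V$ with $c\in\{1,3\}$. If $u$ has $P$ events in $I_j+\tau$, then $|Y|\le\delta^{-2}P(P-1)$. Hence $\mathbb E[Y^2\mid\mathcal F_{s_j+\tau}]\lesssim\delta^{-2}$.

By (2), each coordinate of $\Delta_j$ has conditional fourth moment $O(1)$, and so does $v\cdot(\Delta_j-m_j)$ for $\|v\|\le1$. Cauchy–Schwarz gives $\mathbb E_j[\|\Delta_j\|^2(v\cdot\Delta_j)^2]\lesssim d((v\cdot m_j)^2+1)$. Also $\mathbb E_jV_j^2\preceq CI$. Therefore
$$\mathbb E_jX_j^2\preceq Cd\delta^{-2}(\Omega_jm_jm_j^\top\Omega_j+I).$$

With probability at least $1-1/(2T)$, no node has more than $C\ell$ events in any $I_j$ or $I_j+\tau$. On this event $\|X_j\|\le Cd\delta^{-2}\ell^4$ for all $j$. Take $\vartheta=\delta^{9/2}/(C'd\ell^4)$ with $C'$ large enough. Then $\vartheta\|X_j\|\le1$ on this event, and always
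$$\vartheta\,\mathbb E_jX_j^2\preceq\delta^{5/2}(\Omega_jm_jm_j^\top\Omega_j+I).$$

We now truncate eigenvalues, in the spirit of Minsker (2018). The function $\psi(x)=\max\{-1,\min\{1,x\}\}$ satisfies $e^{\psi(x)}\le1+x+x^2$ on $\mathbb R$. Split the indices $j$ into residue classes modulo $2/\delta$. Each $X_j$ is $\mathcal F_{s_j+2}$-measurable, so (4) applies to $\psi(\pm\vartheta X_j)$ within each class.

Take $x=C\ell$, and use a union bound over the classes and the two signs. On the event above, $\psi(\pm\vartheta X_j)=\pm\vartheta X_j$. Summing over classes gives
$$\pm\operatorname{avg}_j(X_j-\mathbb E_jX_j)\preceq\vartheta\operatorname{avg}_j\mathbb E_jX_j^2+\frac{2x}{T\vartheta}I .$$
The last coefficient is $O(\delta^{5/2})$ by the assumption on $T$. ∎

These lemmas give the main guarantee.

**Theorem 5.** *Consider a network as in Definition 1 with $p=1$. If $\eta\le\delta\le\tau$ and $T\ge d\delta^{-7}\ell^5$, then Algorithm 1 satisfies*
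$$\frac1d\sum_u\mathbb E\Big[\gamma_u\big(1-(\hat w_u\cdot w_u)^2\big)\Big]\le C\sqrt\delta,$$
*where $C$ is an absolute power of $A$.*

*Proof.* Fix $u$, and write $w=w_u$ and $\beta_{uj}=\alpha_jw$. For a unit vector $v$, put
$$D_j(v)=(v^\top\Sigma_jv)(w^\top\Sigma_jw)-(v^\top\Sigma_jw)^2 .$$
This is a Gram determinant. So $D_j(w)=0$, and (6) gives $D_j(v)\ge(\delta/48A)^2(1-(v\cdot w)^2)$. Adding twice (9) to (8),
$$v^\top(\mathbb E_jQ_{uj})v\ge(v\cdot m_j)^2+2\alpha_j^2D_j(v)-C\delta e_{uj},$$
$$w^\top(\mathbb E_jQ_{uj})w\le C(w\cdot m_j)^2+C\delta e_{uj}.$$

Work on the event of Lemma 4 with $\Omega_j=I$. The quadratic form of $\operatorname{avg}_jQ_{uj}$ is no larger at $\hat w_u$ than at $w$. In the lower bound at $\hat w_u$, the term $\operatorname{avg}_j(\hat w_u\cdot m_j)^2$ cancels the same term from Lemma 4. Since $e_{uj}\ge\delta^{3/2}$, we obtain
$$\delta^2\tilde L_u\lesssim\operatorname{avg}_j\big[(w_u\cdot m_j)^2+\delta e_{uj}\big].$$
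The complementary event contributes at most $A^2/T$ to $\mathbb E\tilde L_u$. Now $\sum_u(w_u\cdot m_j)^2\le A^2\|m_j\|^2$. Lemma 2 gives $\sum_u\mathbb E\tilde L_u\lesssim d\sqrt\delta$, and then the same bound for $\sum_u\mathbb EL_u$. ∎

The weight $\gamma_u$ depends on the trajectory. For nondegenerate links, the randomness of the events keeps it away from zero at most nodes.

**Lemma 6.** *For every $\varepsilon>0$ there are $\gamma_0,\eta_0,T_0>0$, depending only on $A,\tau,\varepsilon$, with the following property. Every nondegenerate network with $\eta\le\eta_0$ satisfies, for $T\ge T_0$,*
$$\frac1d\sum_u\mathbb P\big(\lambda_{\min}(\Gamma_u)<\gamma_0\big)\le\varepsilon .$$

*Proof.* Put $\sigma=\min\{\tau,1/(2A)\}$. For $t\ge\sigma$, write $z_u(t)=\mu_u(t)+\xi$, where $\mu_u(t)=\mathbb E[z_u(t)\mid\mathcal F_{t-\sigma}]$. By (D), $\xi$ is conditionally a compensated Poisson integral with jumps $O(\eta)$. The singular values of $H_u(r)$ lie in $[1/2,3/2]$ for $r\le\sigma$. So the conditional covariance $S$ of $\xi$ satisfies $\frac\sigma{4A}I\preceq S\preceq3A\sigma I$.

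The log-characteristic function of $\xi$ is $-v^\top Sv/2+O(\eta\|v\|^3)$. By Lévy's continuity theorem and compactness of the range of $S$, the bounded-Lipschitz distance from $\xi$ to $\mathcal N(0,S)$ tends to zero uniformly as $\eta\to0$.

Fix $B$, and let $Z(t)=\nabla g_u\nabla g_u^\top(z_u(t))$, which is a bounded Lipschitz function of $z_u(t)$. If $\|\mu_u(t)\|\le B$, the density of $\mathcal N(\mu_u(t),S)$ is bounded below on the ball of radius $A$. By nondegeneracy there is $c_1=c_1(A,\tau,B)>0$ such that, for $\eta$ small enough,
$$\mathbb E[Z(t)\mid\mathcal F_{t-\sigma}]\succeq c_1\mathbf 1\{\|\mu_u(t)\|\le B\}\,I .$$

By Lemma 2, $\sum_u\mathbb E\|\mu_u(t)\|^2\lesssim d$. Hence the probability that $\|\mu_u\|>B$ for a total time exceeding $T/4$ is $O(B^{-2})$, on average over $u$.

The bounded process $Z(t)-\mathbb E[Z(t)\mid\mathcal F_{t-\sigma}]$ is uncorrelated at lags above $\sigma$, so its time average has mean square $O(1/T)$. Thus $\Gamma_u\succeq(c_1/8)I$, except with average probability $O(B^{-2}+c_1^{-2}T^{-1})$. Choose $B$, and then $\eta_0$ and $T_0$. ∎

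**Corollary 7.** *For all $A,\tau,\varepsilon$ there are $\eta_1,C_1>0$ and a window length $\delta$ with the following property. For every nondegenerate network with $p=1$ and $\eta\le\eta_1$, and every $T\ge C_1d\ell^5$, Algorithm 1 satisfies*
$$\frac1d\sum_u\mathbb E\|\hat\Pi_u-\Pi_u\|_F^2\le\varepsilon. \tag{11}$$

*Proof.* By (5), $\|\hat\Pi_u-\Pi_u\|_F^2\le2L_u/\gamma_0+2p\,\mathbf 1\{\lambda_{\min}(\Gamma_u)<\gamma_0\}$. Apply Lemma 6 with $\varepsilon/(4A)$, and then Theorem 5 with $C\sqrt\delta\le\varepsilon\gamma_0/4$. ∎

All the hypotheses of Corollary 7 concern the parameters of the network. None concerns its trajectory.

## 5. Extensions

### 5.1. Several Indices

For $p>1$, the direction of the gradient changes with time, and the windows no longer share a null vector. We instead divide out the unknown input rates. A rate cannot be estimated accurately in a short window, but a nearly unbiased estimate of its reciprocal is enough.

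**Theorem 8.** *For all $A,\tau,\varepsilon$ there are $\eta_1,C_1>0$ and a polynomial-time estimator with the following property. For every network as in Definition 1 with $\eta\le\eta_1$ and known $p$, and every $T\ge C_1d\ell^5$, we have $d^{-1}\sum_u\mathbb EL_u\le\varepsilon$. If the network is nondegenerate, then (11) also holds.*

*Proof.* We will choose an integer $K\ge1$, then $h\le\tau/(2K)$, and then $\delta\le h$. Assume $\eta\le\delta$ and $T\ge d\delta^{-7}\ell^5$.

*The estimator.* For window $j$, let $B_{ai}$ indicate that node $a$ has an event in $(s_j-ih,s_j-(i-1)h]$. Define the diagonal matrix
$$(\Omega_j)_{aa}=\frac1A\sum_{k=0}^K\prod_{i=1}^k\Big(1-\frac{B_{ai}}{Ah}\Big),$$
and set $\Omega_j=0$ when $s_j<Kh$. Then $\|\Omega_j\|\le R:=(K+1)h^{-K}$. Let $\hat\Pi_u$ project onto the top $p$ eigenvectors of
$$P_u=-\frac{48^2}{2\delta^2}\operatorname{avg}_j\Omega_jG_{uj}\Omega_j .$$

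*The weights invert the rates.* Put $F_j=48\delta^{-1}\Omega_j\Sigma_j-I$ and $\chi_u=\|\operatorname{avg}_jF_j\Pi_uF_j\|$. We claim that
$$\bar\chi:=\frac1d\sum_u\mathbb E\chi_u\lesssim e^{-2K/A^2}+K^5h+R^2\delta. \tag{12}$$
The windows with $s_j<Kh$ contribute at most $1/T$. For the others, condition on $\mathcal F_{s_j-Kh}$. By (D), this fixes $\lambda(s_j)$ and $\Sigma_j$. The $B_{ai}$ are then independent, with means $h\pi_{ai}$ for some $\pi_{ai}\in[0,A]$. Each $\pi_{ai}$ is within $A^2h$ of the average of $\lambda_a$ over its interval. So Lemma 2 gives $\sum_a\mathbb E(\pi_{ai}-\lambda_a(s_j))^2\lesssim dKh$.

The conditional mean of $(\Omega_j)_{aa}$ is $A^{-1}\sum_k\prod_{i\le k}(1-\pi_{ai}/A)$. Comparing with a geometric series, it differs from $1/\lambda_a(s_j)$ by at most
$$Ae^{-K/A^2}+K\sum_i|\pi_{ai}-\lambda_a(s_j)|.$$
Also, $48\delta^{-1}(\Sigma_j)_{aa}$ is a weighted average of $\lambda_a$ over $I_j$. Hence the conditional mean $\bar F_j$ of $F_j$ satisfies $\mathbb E\|\bar F_j\|_F^2\lesssim d(e^{-2K/A^2}+K^5h)$. Moreover,
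$$\sum_u\operatorname{tr}(\bar F_j\Pi_u\bar F_j)=\|W\bar F_j\|_F^2\le A^2\|\bar F_j\|_F^2 .$$

The diagonal entries of $\tilde F_j=F_j-\bar F_j$ are conditionally independent and centered. So $\tilde F_j\Pi_u\tilde F_j$ has norm at most $CR^2$, and its conditional mean is diagonal with norm at most $CR^2\eta^2$. Divide by $CR^2$ and apply (4) in each residue class modulo $2/\delta$, using $e^X-I\preceq2X$ for $0\preceq X\preceq I$. This gives
$$\mathbb E\|\operatorname{avg}_j\tilde F_j\Pi_u\tilde F_j\|\lesssim R^2(\eta^2+\ell/T)\lesssim R^2\delta .$$
Since $F\Pi F\preceq2\bar F\Pi\bar F+2\tilde F\Pi\tilde F$, the claim (12) follows.

*Conclusion.* Put $S_u=\operatorname{avg}_j\beta_{uj}\beta_{uj}^\top$. For a unit vector $v$, we have $\operatorname{avg}_j(v^\top F_j\beta_{uj})^2\le A^2\chi_u$. Hence
$$\operatorname{avg}_j\big(v^\top(I+F_j)\beta_{uj}\big)^2=v^\top S_uv+O(\sqrt{\chi_u}+\chi_u).$$
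Apply (8) to $\Omega_jv$ after rescaling, together with Lemma 4. With probability at least $1-1/T$, every unit vector $v$ satisfies
$$-\varepsilon_u-C\delta^{-2}\operatorname{avg}_j(v^\top\Omega_jm_j)^2\ \le\ v^\top(P_u-S_u)v\ \le\ \varepsilon_u,$$
where $\varepsilon_u=C(\sqrt{\chi_u}+\chi_u+R^2\delta^{-1}\operatorname{avg}_je_{uj})$.

We have $\operatorname{tr}(\hat\Pi_uP_u)\ge\operatorname{tr}(\Pi_uP_u)$ and $\operatorname{tr}(\Pi_uS_u)=\operatorname{tr}S_u$. It follows that
$$\tilde L_u=\operatorname{tr}\big((I-\hat\Pi_u)S_u\big)\le2p\varepsilon_u+C\delta^{-2}\operatorname{avg}_j\|W_u\Omega_jm_j\|^2 .$$
Sum over $u$, and use $\|W\Omega_jm_j\|\le AR\|m_j\|$ and Lemma 2. We obtain
$$\frac1d\sum_u\mathbb EL_u\lesssim\sqrt{\bar\chi}+\bar\chi+R^2\sqrt\delta .$$
By (12), this is arbitrarily small when $K$, $h$ and $\delta$ are chosen in that order. The bound (11) follows as in Corollary 7. ∎

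### 5.2. Learning the Link

To evaluate an index when the inputs are strongly correlated, we may need its weights to accuracy $o(d^{-1/2})$. We reach this accuracy by using windows short enough to resolve single events. In this subsection, constants may also depend on $k$.

**Theorem 9.** *Consider a network as in Definition 1 with $p=1$. Fix an integer $k\ge1$, assume that $|g_u^{(k+1)}|\le A$ for all $u$, and let $T\ge(d\ell/\tau)^{8(k+2)^2}$.*

*(a) There are unit vectors $\hat w_u$, computable in polynomial time, such that with probability at least $1-C/\sqrt T$, every node with $\gamma_u\ge1/A$ satisfies $\min_\pm\|\hat w_u\pm w_u\|\le C\eta^k$.*

*(b) Suppose also that $H(t)=\kappa(t)W$ with $\kappa$ known, and that observation continues until time $2T+1$. Put $x(t)=\int_{(0,t)}\kappa(t-s)\,dN(s)$. There are functions $\hat g_u$, computable in polynomial time, such that for every $u$,*
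$$\mathbb E\Big[\mathbf 1\{\gamma_u\ge1/A\}\,\frac1T\int_{T+1}^{2T+1}\big(\hat g_u(\hat w_u\cdot x(t-\tau))-\lambda_u(t)\big)^2dt\Big]\le Cd\eta^{2k}.$$

For $\eta=O(d^{-1/2})$, the last bound is $O(d^{1-k})$. In the setting of Lemma 6, enlarging $A$ makes the condition $\gamma_u\ge1/A$ hold for all but an expected $\varepsilon$ fraction of nodes.

*Proof of (a).* We may assume that $\eta$ is below a small constant, since otherwise the claim is trivial. Then $d\ge\eta^{-2}$ is large. Fix $u$, write $g=g_u$, and write $w_a$ for the coordinates of $w_u$. Put
$$\varepsilon=d^{-k-1},\qquad1/\delta=\lceil d\ell/(\varepsilon\tau)\rceil,\qquad\sigma=\delta/(4k+1).$$

*The statistics.* Divide $I_j$ into slots $0,\dots,4k$ of length $\sigma$. For nodes $a$ and $b$, possibly equal, let $E_j$ be the event that the network has exactly $2k$ events in $I_j$: one from $a$ in each of the first $k$ odd slots, and one from $b$ in each of the last $k$ odd slots. By (D) and $Ad\delta\le1$,
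$$\mathbb P(E_j\mid\mathcal F_{s_j})=\sigma^{2k}\pi_j,\qquad1/C\le\pi_j\le C .$$

For $|i|\le k$, let $P_i$ count the events of $u$ in slot $2(k+i)$ shifted by $\tau$. Let $\bar g_i$ be the average of $g(z_u)$ over the unshifted slot. Put $P_{i,i'}=\sigma^{-2}(P_iP_{i'}-\mathbf 1\{i=i'\}P_i)$. By (D), $\mathbb E[P_{i,i'}\mid\mathcal F_{s_j+\tau}]=\bar g_i\bar g_{i'}$.

Choose $c_0,\dots,c_k$ so that $\sum_ic_if(i)=f'(0)$ for all polynomials $f$ of degree at most $k$. Define
$$S_{ab}=\sigma^{-2k}\operatorname{avg}_j\mathbf 1_{E_j}\sum_{i,i'=0}^kc_ic_{i'}P_{-i,-i'},\qquad R_{ab}=-\sigma^{-2k}\operatorname{avg}_j\mathbf 1_{E_j}\sum_{i,i'=0}^kc_ic_{i'}P_{-i,i'} .$$

*Their conditional means.* Let $B_j=\sum_s(1+s_j-s)^{-2}$, summed over all events up to time $s_j$. With probability at least $1-1/T$, each node has at most $C\ell$ events in every unit interval of $[0,T]$. We work on this event. It gives $B_j\le Cd\ell$ for all $j$.

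The variable $B_j$ is $\mathcal F_{s_j}$-measurable. On $E_j$, the $u$-th coordinate of the integral in (7) over the window is $O(\delta(B_j+1))=O(\varepsilon)$. Put $z_*=z_u(s_j)+kw_a$. On $E_j$, for $0\le i\le k$,
$$\bar g_{-i}=g(z_*-iw_a)+O(\varepsilon),\qquad\bar g_i=g(z_*+iw_b)+O(\varepsilon).$$
Taylor's theorem then gives
$$-\sum_ic_i\bar g_{-i}=w_a\big(g'(z_*)+O(\eta^k)\big)+O(\varepsilon),\qquad\sum_ic_i\bar g_i=w_b\big(g'(z_*)+O(\eta^k)\big)+O(\varepsilon).$$

*Concentration.* Each term averaged in $S_{ab}$ or $R_{ab}$, including the factor $\sigma^{-2k}$, has second moment $O(\sigma^{-4k-4})$. After centering by $\mathbb E_j$, terms whose windows start at least two time units apart are uncorrelated. By Chebyshev's inequality, all $2d^3$ statistics are within $\varepsilon$ of their averaged conditional means, except with probability
$$Cd^3\sigma^{-4k-4}\varepsilon^{-2}/T\le C(d\ell/\tau)^{4(k+2)^2}/T\le C/\sqrt T .$$
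With $\Theta_{ab}=\operatorname{avg}_j\pi_j\,g'(z_u(s_j)+kw_a)^2$, we conclude that
$$S_{ab}=w_a^2\big(\Theta_{ab}+O(\eta^k)\big)+O(\varepsilon),\qquad R_{ab}=w_aw_b\big(\Theta_{ab}+O(\eta^k)\big)+O(\varepsilon). \tag{13}$$

*Recovery.* Only an $O(\varepsilon)$ fraction of the windows contain an event, and $z_u$ moves by $O(\varepsilon)$ in each of the others. So $\operatorname{avg}_jg'(z_u(s_j))^2=\gamma_u+O(\varepsilon)$. If $\gamma_u\ge1/A$, it follows that $1/C\le\Theta_{ab}\le C$.

Choose $a$ to maximize $S_{aa}$. Some coordinate of $w_u$ has square at least $1/d$, so (13) gives $w_a^2\ge1/(Cd)$. Since $d\varepsilon\le\eta^{2k}$, (13) also gives
$$w_aR_{ab}/S_{ab}=w_b\big(1+O(\eta^k)\big)+O(\sqrt d\,\varepsilon).$$
Let $\hat w_u$ be the normalization of the vector $(R_{ab}/S_{ab})_b$, or any unit vector if this is undefined. Up to sign, its error is $O(\eta^k+d\varepsilon)=O(\eta^k)$. ∎

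*Proof of (b).* The process $\hat z(t)=\hat w_u\cdot x(t-\tau)$ is predictable after time $T+1$. As in Lemma 2, $\mathbb E\|x(t)\|^2\lesssim d$. Divide $[-T^{1/8},T^{1/8}]$ into $\lceil2T^{1/4}\rceil$ equal bins. For a bin $B$, let $\mathcal T_B$ be the set of times in $(T+1,2T+1]$ at which $\hat z\in B$. On $B$, set $\hat g_u=\min\{A,N_u(\mathcal T_B)/|\mathcal T_B|\}$. Set $\hat g_u=0$ on unvisited bins and outside the range.

Let $\bar\lambda_B$ be the average of $\lambda_u$ over $\mathcal T_B$, and put $M_B=N_u(\mathcal T_B)-\int_{\mathcal T_B}\lambda_u\,dt$. Then
$$\int_{\mathcal T_B}(\hat g_u(\hat z)-\lambda_u)^2dt\le A|M_B|+\int_{\mathcal T_B}(\bar\lambda_B-\lambda_u)^2dt .$$
We have $\sum_B\mathbb EM_B^2\le AT$. So the first terms contribute $O(T^{-3/8})$ after division by $T$.

In the second term, replacing $\bar\lambda_B$ by another constant can only increase the integral. Take that constant to be $g_u$ at the center of $B$, reflected according to the sign in (a). On the event of (a), the integrand is then $O(T^{-1/4}+\eta^{2k}\|x(t-\tau)\|^2)$.

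By Markov's inequality, the times outside the range contribute $O(dT^{-1/4})$. The failure of (a) contributes $O(T^{-1/2})$. Since $T^{-1/4}\le d^{-k}\le\eta^{2k}$, every contribution is $O(d\eta^{2k})$. ∎

## 6. Lower Bounds

In this section $p=1$, $\tau=1$ and $H(t)=e^{-t}W$. The random matrices $W$ below have operator norm bounded by an absolute constant with probability $1-e^{-\Omega(d)}$ (Vershynin, 2018, Theorem 4.4.5). Probabilities include the draw of $W$.

### 6.1. Observation Time

**Theorem 10.** *Let $W$ have independent uniform entries $\pm d^{-1/2}$, and let $g_u(z)=2+\cos z$ for all $u$. For any unit vectors $\hat w_u$ computed from the events in $[0,T+1]$,*
$$\frac1d\sum_u\mathbb P\big(|\hat w_u\cdot w_u|\ge\tfrac12\big)\le\frac{4T+13}d .$$

*Proof.* Let $\mathbb P_0$ be the law under which all nodes are Poisson of rate 2, independently of each other and of $W$. Then
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\sum_u\mathbb E\int_0^{T+1}\Big(\lambda_u\log\frac{\lambda_u}2-\lambda_u+2\Big)dt\le\frac{d(T+1)}2 .$$
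Let $Z$ count the nodes with $|\hat w_u\cdot w_u|\ge1/2$. Under $\mathbb P_0$, given the estimates, these events are independent. By Hoeffding's inequality, each has probability at most $2e^{-d/8}$. Hence $\mathbb E_0e^{dZ/8}\le3^d$. The Donsker–Varadhan inequality gives $(d/8)\,\mathbb EZ\le d(T+1)/2+d\log3$. ∎

These networks are nondegenerate, so the observation times in Corollary 7 and Theorem 8 are optimal in $d$ up to logarithms.

### 6.2. Independent Snapshots

Let $d=3q$. The first $2q$ nodes are *sources*, with link $1$. The others are *targets*, with link $2+\cos(\omega z)$. Each row is $w_u=(\sigma_u,-\sigma_u,0)/\sqrt{2q}$, where the $\sigma_u\in\{\pm1\}^q$ are independent and uniform.

A *snapshot* of a target $u$ is a pair $(x,y)$. Here $x$ contains the source features $x_a=\int_0^te^{-(t-s)}dN_a(s)$ at a fixed time $t\ge1$, padded with zeros. The bit $y$ has conditional mean $g_u(w_u\cdot x)/3$. Independent snapshots form an ordinary single index regression problem. A statistical query algorithm with tolerance $\vartheta$ adaptively submits functions $\psi(x,y)\in[-1,1]$. For each one it receives $\mathbb E\psi$ up to an adversarial error $\vartheta$.

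**Theorem 11.** *Let $1\le\omega\le\sqrt{q/2}$, and let $u$ be a target.*

*(a) $\mathbb P(\gamma_u<\omega^2/4)\le8/T+4e^{-\omega^2/2}$.*

*(b) An algorithm making $m$ statistical queries to the snapshot distribution returns a unit vector with $|\hat w\cdot w_u|\ge1/2$ with probability at most $m\vartheta^{-2}e^{-\omega^2/8}+2e^{-q/8}$.*

Take $\omega=\log d$, so that $A=O(\log^2d)$. By (a) and Theorem 5, a trajectory of length $d\cdot\operatorname{polylog}d$ recovers the weights of all but a vanishing fraction of the targets, with vanishing error. By (b), constant success probability on snapshots requires $m/\vartheta^2=d^{\Omega(\log d)}$.

*Proof.* Put $b=2\omega/\sqrt{2q}\le1$, and
$$\chi_t=\exp\Big(-2\int_0^t(1-\cos(be^{-r}))\,dr\Big).$$
This is the characteristic function of $x_a-x_{q+a}$ at $b$. Since $1-\cos s\ge s^2/3$ on $[0,1]$, we have $\chi_t\le\chi_1\le e^{-\omega^2/(2q)}$ for $t\ge1$.

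(a) We have $\gamma_u=\omega^2(1-U)/2$, where $U=T^{-1}\int_0^T\cos(2\omega z_u(t))\,dt$. For $t\ge1$,
$$\big|\mathbb E[e^{2i\omega z_u(t)}\mid\mathcal F_{t-1},W]\big|=\chi_1^q\le e^{-\omega^2/2}.$$
Hence $\mathbb EU^2\le2/T+e^{-\omega^2/2}$. Apply Markov's inequality.

(b) We use the standard correlation argument of Blum et al. (1994), which Song et al. (2017) applied to periodic functions. Let $f_\sigma(x)=\cos(\omega w_u\cdot x)$ when $\sigma_u=\sigma$. If $\sigma$ and $\sigma'$ agree in $K$ places, then $\mathbb E_xf_\sigma f_{\sigma'}=(\chi_t^K+\chi_t^{q-K})/2$. Therefore
$$\mathbb E_{\sigma,\sigma'}(\mathbb E_xf_\sigma f_{\sigma'})^2\le\Big(\frac{1+\chi_t^2}2\Big)^q\le e^{-\omega^2/4}.$$
So the operator $\mathbb E_\sigma f_\sigma\otimes f_\sigma$ has Hilbert–Schmidt norm, and hence operator norm, at most $e^{-\omega^2/8}$.

Consider the null law under which $y$ is independent of $x$ and has mean $2/3$. The true value of a query differs from its null value by $\frac13\mathbb E_x[(\psi(x,1)-\psi(x,0))f_\sigma(x)]$. The mean square of this difference over $\sigma$ is at most $e^{-\omega^2/8}$.

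Run the algorithm on the null answers. They are all valid, except with probability $m\vartheta^{-2}e^{-\omega^2/8}$. The output of this run is independent of $\sigma$. By Hoeffding's inequality, it succeeds with probability at most $2e^{-q/8}$. ∎

## 7. Conclusion

In Hawkes networks with a known delay, smooth positive bounded links, and small weights of bounded operator norm, efficient learning does not require monotone links. Pairs of nearby events reveal the weights of most nodes of a nondegenerate network in nearly optimal observation time. There are also networks in which they succeed although independent snapshots are hard for statistical queries.

We have not optimized the dependence on the accuracy. We do not know whether the delay can be removed, or whether a few large weights can be allowed alongside the small ones. Recovering the whole kernel $H(t)$, rather than its initial value $W$, also remains open.
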